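\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Binomial}}

\title{Optimal inflation factors for bootstrap balls in metric spaces, and a converse strong uniform law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives uniform guarantees for the bootstrap that need no linearity, smoothness, moment, or entropy conditions.
We consider i.i.d.\ data, exchangeable resampling schemes that omit a positive fraction of the sample, and any permutation-invariant estimator with values in a separable metric space.
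We show that a bootstrap ball of level $1-\alpha$, inflated by a constant factor, contains a nonrandom point with probability $1-O(\alpha^\gamma)$, up to a term that is exponentially small in $n$ for the usual schemes.
The constants depend only on the scheme and the factor. The point depends on the problem, so bias is not controlled.
For Efron's bootstrap, the factor $5$ works in all such spaces, and any factor above $\sqrt{e}$ works in Hilbert spaces.
Both values are optimal: below them, in the supremum norm and the Euclidean norm respectively, every point can have coverage close to zero.
If resamples use at most a fifth of the observations, tripling the radius gives at least nominal coverage for small $\alpha$ and large $n$.
We also prove a converse to strong uniform laws for the bootstrap. When the weights are drawn independently for each $n$, an almost sure bound on the bootstrap error implies a strong law at the same rate, with nonrandom centering.
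\end{abstract}

\section{Introduction}

The bootstrap \citep{efron1979} is often applied to estimators of curves, matrices, distributions, and other large objects. One recomputes the estimator on resampled data, records how far it moves, and reports a quantile of this distance as the radius of a confidence ball. Simultaneous confidence bands have this form, as do credible balls of bagged posteriors \citep{huggins2024}.

The theory behind this practice is most complete for means indexed by a class of functions. \citet{gine1990} proved that the weak uniform law and the uniform central limit theorem are equivalent to their bootstrap versions. \citet{spencer2022}, motivated in part by bagged posteriors, proved strong uniform laws for a wide range of weights and resample sizes, assuming a compact index set, continuity, and moment bounds. Finite-sample results for means are available under boundedness, Gaussian, or tail assumptions \citep{koltchinskii2001,arlot2010,cck2013}. For nonlinear estimators, general results require a limit law and small subsamples \citep{politis1994} or stability conditions \citep{austern2020}, and the bootstrap is known to be inconsistent in high-dimensional regression \citep{elkaroui2018}.

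A few results apply to essentially every estimator. The inequality of \citet{efronstein1981} compares a variance with the \emph{expectation} of its jackknife estimate. \citet{soloff2024} show that bagging makes any algorithm with bounded output stable under the deletion of one observation. Other methods replace the bootstrap by a split of the data into order $\log(1/\alpha)$ disjoint blocks \citep{hsu2016,kuchibhotla2024}. None of these says by how much the bootstrap radius, computed from the one dataset at hand, can understate the sampling error.

We answer this question for exchangeable resampling schemes. Suppose a resample involves a fraction $\rho\in(0,1)$ of the observations. Once bias is set aside, the radius is too small by at most a constant factor, except on an event whose probability is asymptotically bounded by a multiple of a power of $\alpha$. The optimal factors are
\[
\frac{1}{\sqrt{1-\rho}}\ \text{ in Hilbert spaces,}\qquad
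2\Big\lceil\frac{1}{1-\rho}\Big\rceil-1\ \text{ in general metric spaces.}
\]
The first is an infimum. The second is established when $1/(1-\rho)$ is not an integer, and is already needed for the supremum norm. For Efron's bootstrap, the two factors are $\sqrt e\approx1.65$ and $5$. We also show that for these schemes, a bootstrap strong law of the type studied by \citet{spencer2022} implies an ordinary strong law, whether or not the estimator is a mean. To our knowledge, no dimension-free guarantees of this kind were previously known without conditions on the estimator.

Section~\ref{section:main} states the results. Section~\ref{section:examples} applies them to common resampling schemes and estimators, and Section~\ref{section:proofs} contains the proofs.

\section{Main results}
\label{section:main}

Theorem~\ref{theorem:metric} is a coverage bound in general metric spaces, and Theorem~\ref{theorem:hilbert} reduces its inflation factor in Hilbert spaces. Theorem~\ref{theorem:strong} is the converse strong law. Theorem~\ref{theorem:sharp} gives lower bounds for the factors in all three.

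Throughout, $X_1,X_2,\ldots$ are i.i.d.\ with law $P$ on a standard Borel space $\cX$, and $X=(X_1,\ldots,X_n)$. The weight vector $W_n=(W_{n1},\ldots,W_{nn})\in\RR^n$ is exchangeable, and $\omega$ is a uniform random seed on $[0,1]$. The data, the weights, and the seed are independent. We write $[n]=\{1,\ldots,n\}$ and
\[
K_n=\#\{j\in[n]:W_{nj}\neq0\}.
\]

\begin{condition}\label{condition:estimator}
$(\cM,d)$ is a separable metric space, and $T:\RR^n\times\cX^n\times[0,1]\to\cM$ is a measurable map such that $T(w,x,\omega)$
\begin{itemize}
\item[(i)] is unchanged when the pairs $(w_j,x_j)$ are permuted, and
\item[(ii)] does not depend on $x_j$ when $w_j=0$.
\end{itemize}
\end{condition}

In other words, $T$ is a possibly randomized function of the weighted resample.

\begin{definition}
A \emph{bootstrap ball of level $1-\alpha$} is a pair of measurable, permutation-invariant maps $c:\cX^n\to\cM$ and $r:\cX^n\to[0,\infty)$ such that
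\begin{align}
\PP\Big(d\big(T(W_n,x,\omega),c(x)\big)>r(x)\Big)\le\alpha\quad\text{for all }x\in\cX^n.
\end{align}
If $T$ is not randomized, the \emph{standard} ball has center $c(x)=T((1,\ldots,1),x)$ and the smallest such radius.
\end{definition}

The exponent in our first bound involves the continuous decreasing function
\begin{align}
\kappa(\sigma)=
\begin{cases}
\log 2\,/\log\frac{1}{1-\sigma} & \text{if } 0<\sigma\le1/2,\\
(1-\sigma)/\sigma & \text{if } 1/2\le\sigma<1.
\end{cases}
\end{align}

\begin{theorem}\label{theorem:metric}
Let $k\ge2$ be an integer and $0<\rho<1-1/k$. Put $\rho_k=\rho/\min\{1,(k-1)(1-\rho)\}$, which is less than $1$, and let $0<\gamma<\kappa(\rho_k)/k$. There are $A,\eta>0$, depending only on $(k,\rho,\gamma)$, with the following property. Under Condition~\ref{condition:estimator}, for every $n$, every $P$, and every bootstrap ball $(c,r)$ of level $1-\alpha$, there is a nonrandom $\mu\in\cM$ such that
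\begin{align}\label{equation:metric}
\PP\Big(d(c(X),\mu)>(2k-1)\,r(X)\Big)\le A\Big(\alpha+\PP(K_n>\rho n)+e^{-\eta n}\Big)^{\gamma}.
\end{align}
\end{theorem}

A version with explicit constants is given in Equation~\ref{equation:explicit}. The factor $2k-1$ comes from a hybrid argument. A dataset can be replaced by a fresh one in $k$ steps, in such a way that consecutive datasets share a resample. If the radius were nonrandom, the triangle inequality would finish the proof. The difficulty is that the intermediate datasets may have far larger radii than the observed one, so we must find a path that avoids such datasets.

\begin{theorem}\label{theorem:hilbert}
Let $\rho\in(0,1)$ and $C>(1-\rho)^{-1/2}$. There are $A,\eta,\gamma>0$, depending only on $(\rho,C)$, with the following property. If Condition~\ref{condition:estimator} holds and $\cM$ is a real Hilbert space, then for every $n$, every $P$, and every bootstrap ball $(c,r)$ of level $1-\alpha$, there is a nonrandom $\mu\in\cM$ such that
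\begin{align}\label{equation:hilbert}
\PP\Big(\|c(X)-\mu\|>C\,r(X)\Big)\le A\Big(\alpha+\PP(K_n>\rho n)+e^{-\eta n}\Big)^{\gamma}.
\end{align}
\end{theorem}

The constant $(1-\rho)^{-1/2}$ is the one that the Efron--Stein inequality gives for root mean squares. Theorem~\ref{theorem:hilbert} shows that essentially the same constant applies to the observed quantile, even if no moments exist.

The point $\mu$ may depend on $P$, $n$, the estimator, and the ball. It cannot be prescribed in advance, since adding a constant to a vector-valued estimator does not change its bootstrap radius. Section~\ref{section:examples} describes a setting in which $\mu$ can be taken to be the true parameter.

In the next result the metric may vary with $n$, so any normalizing rate can be absorbed into it.

\begin{theorem}\label{theorem:strong}
For each $n$, let $T_n$ satisfy Condition~\ref{condition:estimator} with values in $(\cM_n,d_n)$, and let $c_n:\cX^n\to\cM_n$ be measurable. Let the weights and seeds $(W_n,\omega_n)$ be independent across $n$. Suppose $\sum_n\PP(K_n>\rho n)<\infty$, where $0<\rho<1-1/k$ for an integer $k\geq2$. If $R\ge0$ is a constant such that
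\begin{align}\label{equation:strong-assumption}
\limsup_{n\to\infty}d_n\big(T_n(W_n,X,\omega_n),c_n(X)\big)\le R\quad\text{a.s.},
\end{align}
then there are nonrandom $\mu_n\in\cM_n$ such that
\begin{align}
\limsup_{n\to\infty}d_n\big(c_n(X),\mu_n\big)\le(2k-1)R\quad\text{a.s.}
\end{align}
\end{theorem}

The lower bounds use nonrandomized estimators with values in finite-dimensional spaces.

\begin{theorem}\label{theorem:sharp}
Let $\alpha,\varepsilon,\rho\in(0,1)$, let $C>0$, and let $k\ge2$ be an integer.
\begin{itemize}
\item[(a)] Suppose $n\ge k$, $\PP\big(K_n\le\frac{k-2}{k-1}n\big)\le\alpha$, and $C<2k-1$. Then there are a distribution $P$ and an estimator satisfying Condition~\ref{condition:estimator}, with values in some $\RR^u$ under the supremum norm, whose standard ball of level $1-\alpha$ satisfies
\begin{align}\label{equation:no-coverage}
\sup_{\mu\in\RR^u}\PP\big(\|c(X)-\mu\|\le C\,r(X)\big)\le\varepsilon.
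\end{align}
\item[(b)] If $\PP(K_n<\rho n)\le\alpha$ and $C<(1-\rho)^{-1/2}$, the same conclusion holds with the Euclidean norm.
\item[(c)] If $\sum_n\PP\big(K_n\le\frac{k-2}{k-1}n\big)<\infty$, then there are $P$, $T_n$, and $c_n$, with supremum norms as metrics, such that Equation~\ref{equation:strong-assumption} holds with $R=1$, while $\limsup_n d_n(c_n(X),\mu_n)\ge2k-1$ a.s.\ for every nonrandom sequence $(\mu_n)$.
\end{itemize}
\end{theorem}

Call a factor $C$ \emph{sufficient} for a sequence of weights and a class of spaces if
\[
\lim_{\alpha\to0}\ \limsup_{n\to\infty}\ \sup\ \inf_{\mu}\ \PP\big(d(c(X),\mu)>C\,r(X)\big)=0,
\]
where the supremum is over all spaces in the class, distributions, estimators satisfying Condition~\ref{condition:estimator}, and bootstrap balls of level $1-\alpha$. Applying Theorems~\ref{theorem:metric}, \ref{theorem:hilbert}, and \ref{theorem:sharp} with $\rho$ slightly above or below the limit of $K_n/n$ gives the following.

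\begin{corollary}\label{corollary:optimal}
Suppose $K_n/n\to\rho\in(0,1)$ in probability. For Hilbert spaces, the infimum of the sufficient factors is $(1-\rho)^{-1/2}$. If $1/(1-\rho)$ is not an integer, then the smallest sufficient factor is $2\lceil1/(1-\rho)\rceil-1$, both for all separable metric spaces and for finite-dimensional supremum norms.
\end{corollary}

We leave three points open. When $1/(1-\rho)$ equals an integer $k$, as it does for half-sampling, we only locate the best metric factor in $[2k-1,2k+1]$. We do not know whether the Hilbert infimum is attained. Finally, we do not claim that the exponents $\gamma$ are optimal. For Efron's bootstrap they are too small to give useful numerical bounds at conventional levels.

\section{Examples of resampling schemes and estimators}
\label{section:examples}

The weights enter our results only through $K_n$. The table gives the factors of Corollary~\ref{corollary:optimal} for resamples of size $m_n$ with $m_n/n\to\lambda>0$. Its last column applies when the number inside the ceiling is not an integer.

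\begin{center}
\begin{tabular}{lccc}
\hline
Scheme & $\rho$ & Hilbert & Metric\\
\hline
Efron's bootstrap & $1-e^{-1}$ & $\sqrt e$ & $5$\\
$m$-out-of-$n$ bootstrap & $1-e^{-\lambda}$ & $e^{\lambda/2}$ & $2\lceil e^{\lambda}\rceil-1$\\
Without replacement ($\lambda<1$) & $\lambda$ & $(1-\lambda)^{-1/2}$ & $2\lceil(1-\lambda)^{-1}\rceil-1$\\
With over-replacement & $\lambda/(1+\lambda)$ & $\sqrt{1+\lambda}$ & $2\lceil1+\lambda\rceil-1$\\
\hline
\end{tabular}
\end{center}

For multinomial weights, $\EE(K_n)=n(1-(1-1/n)^{m_n})$, and changing one draw changes $K_n$ by at most one. Without replacement, which covers the delete-$d$ jackknife, $K_n=m_n$. With over-replacement \citep{antal2011}, $W_n$ is uniform on the nonnegative integer vectors with sum $m_n$, so $K_n$ is hypergeometric with mean $nm_n/(n+m_n-1)$. In each case, fixed deviations of $K_n/n$ from $\rho$ have exponentially small probability. The same holds for i.i.d.\ weights with a fixed distribution, where $\rho=\PP(W_{n1}\ne0)$. On the other hand, $K_n/n\to1$ for the Bayesian bootstrap, Gaussian weights, and the delete-one jackknife. By Theorem~\ref{theorem:sharp}, no finite factor is sufficient for these three schemes.

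For Efron's bootstrap, Theorem~\ref{theorem:metric} applies with $k=3$, $\rho=0.633$, and $\gamma=1/20$. Smaller resamples give much better exponents. If $K_n\le n/5$, we may take $k=2$ and $\gamma=6/5$, because $\kappa(1/4)>2.4$. The tripled ball then has coverage at least $1-\alpha$ for each sufficiently small $\alpha$ and all large $n$. If $K_n\le n/20$, then Equation~\ref{equation:explicit} with $\sigma=0.06$ shows that the tripled $95\%$ ball has coverage above $96\%$ for all large $n$. The thresholds on $\alpha$ and $n$ do not depend on $P$, $T$, or $\cM$.

Turning to estimators, let $\Theta$ be a compact metric space and let $H(\theta,x)$ be continuous in $\theta$ and measurable in $x$, as in \citet{spencer2022}. The bootstrap mean $m_n^{-1}\sum_jW_{nj}H(\cdot,X_j)$ satisfies Condition~\ref{condition:estimator} with $\cM=C(\Theta)$. So does any measurable function of it, such as a selection of its maximizer. For all of these, Theorem~\ref{theorem:strong} with $R=0$ turns a bootstrap strong law at any rate into an ordinary strong law at that rate, with nonrandom centering.

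For a Bayesian model with a Polish parameter space and well-defined weighted posteriors, let $T(w,x,\omega)$ be a draw from the posterior with likelihood $\prod_jp_\theta(x_j)^{w_j}$. A bootstrap ball is then a credible ball of the bagged posterior. If its inflated version misses $\mu$ with probability at most $\beta$, then the inflated balls from two independent datasets intersect with probability at least $(1-\beta)^2$. This is an overlap guarantee of the kind proposed by \citet{huggins2024}, for models of any dimension and under any misspecification.

Finally, let $\cM$ be a normed space, and suppose $(c(X)-\mu_0,r(X))$ has the same law as $(\mu_0-c(X),r(X))$. This holds for the standard ball of any translation- and reflection-equivariant estimator when the observations are symmetric about $\mu_0$. The points $\mu$ and $2\mu_0-\mu$ then have the same coverage. Since balls are convex, Equations~\ref{equation:metric} and \ref{equation:hilbert} hold for the true parameter $\mu_0$, with $2A$ in place of $A$.

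\section{Proofs}
\label{section:proofs}

We first reduce Theorems~\ref{theorem:metric} and \ref{theorem:hilbert} to subsampling. Put
\[
m=\lfloor\rho n\rfloor,\qquad b=\alpha+\PP(K_n>\rho n).
\]
By enlarging $A$, we may assume that $m\ge1$ and $b<1$. Given $K_n\le m$, the vector $W_n$ has the law obtained by placing an exchangeable vector $W'\in\RR^m$ on an independent, uniformly chosen $m$-subset $S\subset[n]$, with zeros elsewhere. Write $\xi=(W',\omega)$. By Condition~\ref{condition:estimator}, the resampled estimator then has the form $t(x_S,\xi)$, and the law of $t(y,\xi)$ is symmetric in $y\in\cX^m$. Define
\[
\pi(x,S)=\PP_\xi\big(d(t(x_S,\xi),c(x))>r(x)\big).
\]
The conditioning changes the law of $W_n$ by at most $\PP(K_n>m)$ in total variation. Hence
\begin{align}\label{equation:average}
\binom nm^{-1}\sum_{|S|=m}\pi(x,S)\le b\quad\text{for all }x.
\end{align}
If $G\subset\cX^n$ is permutation invariant, then $\EE(\pi(X,S)1_G(X))$ does not depend on $S$. Therefore
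\begin{align}\label{equation:fixed}
\EE\big(\pi(X,S)1_G(X)\big)\le b\,P^n(G)\quad\text{for each fixed $m$-subset }S.
\end{align}

The first lemma says that a U-statistic of large order is unlikely to be near both ends of its range. The functional inequality in its proof is modeled on property $(\tau)$ of \citet{maurey1991}, and we tensorize it as in the theory of reverse hypercontractivity \citep{mossel2013}.

\begin{lemma}\label{lemma:two-sets}
Let $1\le m\le N$, let $g:\cX^m\to[0,1]$ be measurable, and let $U$ be the average of $g(X_S)$ over the $m$-subsets $S\subset[N]$. For $\sigma\in(0,1)$, put $\varepsilon=\PP(\Bin(N,\sigma)<m)$. Then for all $a\ge0$,
\[
\PP(U\le a)\,\PP(U\ge1-a)\le(4a+4\varepsilon)^{\kappa(\sigma)}.
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(\sigma)$ and $\psi(s)=(1-\sigma+\sigma e^s)^{-\kappa}$. We first check that
\begin{align}\label{equation:psi}
\psi(s)+\psi(-s)\le2\quad\text{for all }s\in\RR.
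\end{align}
Equality holds at $s=0$. For $s\ge0$, the derivative of the left side has the sign of
\[
\varphi(s)=(\kappa+1)\log\frac{1-\sigma+\sigma e^s}{1-\sigma+\sigma e^{-s}}-2s.
\]
We have $\varphi(0)=0$ and
\[
\varphi'(s)=(\kappa+1)\Big(1+\frac{2\sigma-1}{1+2\sigma(1-\sigma)(\cosh s-1)}\Big)-2.
\]
If $\sigma\ge1/2$, then $\kappa+1=1/\sigma$, so $\varphi'\le0$ and Equation~\ref{equation:psi} follows. If $\sigma<1/2$, then $\varphi$ is convex on $[0,\infty)$ and can change sign only from negative to positive. The left side of Equation~\ref{equation:psi} is then at most the larger of its values at $0$ and at $\infty$. The value at $\infty$ is $(1-\sigma)^{-\kappa}=2$.

Next, let $I\subset[N]$ contain each index independently with probability $\sigma$. For a function $f(I,x)$ that depends on $x$ only through $x_I$, write $\overline f(x)=\EE_If(I,x)$. We claim that if $f$ lies between two positive constants, then
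\begin{align}\label{equation:tau}
\EE\big(\overline f(X)^{-\kappa}\big)\ \EE\big(\overline{1/f}(X)^{-\kappa}\big)\le1.
\end{align}
This is an equality when $N=0$. For the induction step, write $\|v\|_*=(\EE v^{-\kappa})^{-1/\kappa}$, with the expectation taken over $X_1,\ldots,X_{N-1}$. By the reverse Minkowski inequality, $\|\cdot\|_*$ is superadditive on positive functions. Let $f_\circ$ be the restriction of $f$ to $N\notin I$, and let $f_y$ be its restriction to $N\in I$ and $x_N=y$. Put $\beta_\circ=\|\overline{f_\circ}\|_*$ and $\beta_y=\|\overline{f_y}\|_*$. Given $X_N=y$, superadditivity and the induction hypothesis give
\[
\|\overline f\|_*\ge(1-\sigma)\beta_\circ+\sigma\beta_y,\qquad
\|\overline{1/f}\|_*\ge(1-\sigma)/\beta_\circ+\sigma/\beta_y.
\]
Thus the left side of Equation~\ref{equation:tau} is at most $\EE\psi(s)\,\EE\psi(-s)$ with $s=\log(\beta_{X_N}/\beta_\circ)$. These two factors have sum at most $2$ by Equation~\ref{equation:psi}, so their product is at most $1$.

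Finally, let $F(I,x)$ be the average of $g(x_S)$ over the $m$-subsets $S\subset I$, with $F=0$ if $|I|<m$. Then $\overline F=(1-\varepsilon)U$. Put $a'=a+\varepsilon>0$ and $f=1+F/a'$. By convexity in $F\in[0,1]$, we have $1/f\le1-F+a'$. Hence $\overline f\le2$ on $\{U\le a\}$, and $\overline{1/f}\le2a'$ on $\{U\ge1-a\}$. The lemma now follows from Equation~\ref{equation:tau}.
\end{proof}

The next lemma constructs paths through datasets of small radius. It is used for both coverage theorems.

\begin{lemma}\label{lemma:path}
Let $k\ge2$, $\rho<1-1/k$, $b\le1/(4k)$, and $\sigma\in(0,1)$. Put
\[
N=\min\{n,(k-1)(n-m)\},\qquad\varepsilon=\PP(\Bin(N,\sigma)<m),\qquad\Delta=(8b+4\varepsilon)^{\kappa(\sigma)}.
\]
If $4\Delta^{1/k}\le p<1$, then there are $r_0\ge0$ and $\mu\in\cM$ such that $\PP(r(X)<r_0)\le p\le\PP(r(X)\le r_0)$ and
\begin{align}\label{equation:path}
\PP\big(d(c(X),\mu)>r(X)+(2k-2)r_0\big)\le p/2.
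\end{align}
\end{lemma}

\begin{proof}
Let $r_0$ be a $p$-quantile of $r(X)$, and put $G=\{x:r(x)\le r_0\}$. Note that $m/N\le\rho_k<1$. Partition $[N]$ into blocks $D_1,\ldots,D_{k-1}$, each of size at most $n-m$, and fix $m$-subsets $S_i\subset[n]\setminus D_i$. Let $\bar\pi(x)$ be the average of $\pi(x,S)$ over the $m$-subsets $S\subset[N]$. By Equation~\ref{equation:fixed} and Markov's inequality, every permutation-invariant set $B$ satisfies
\begin{align}\label{equation:half}
P^n\big(B\cap\{\bar\pi\le2b\}\big)\ge P^n(B)/2.
\end{align}
For a value $\xi_0$ of $\xi$, define
\[
G'=\big\{x\in G:\ \bar\pi(x)\le2b\ \text{ and }\ d(t(x_{S_i},\xi_0),c(x))\le r(x)\text{ for all }i\in[k-1]\big\}.
\]
By Equations~\ref{equation:fixed} and \ref{equation:half}, the average of $P^n(G')$ over $\xi_0$ is at least $(1/2-(k-1)b)P^n(G)\ge p/4$. Fix $\xi_0$ such that $p':=P^n(G')\ge p/4$.

Let $Z^0\sim P^n$. For $i=1,\ldots,k-2$, obtain $Z^i$ from $Z^{i-1}$ by redrawing the coordinates in $D_i$ independently from $P$. We claim that
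\begin{align}\label{equation:stay}
\PP(Z^0,\ldots,Z^{k-2}\in G')\ge(p')^{k-1}.
\end{align}
This is a path-counting inequality of the type in \citet{blakley1965}, and we give the standard entropy argument. Let $g_i(z)$ be the probability that $z$ lands in $G'$ after block $D_i$ is redrawn. Let $Q$ be the law of the chain that starts from $P^n(\cdot\mid G')$ and conditions each redraw on landing in $G'$. These are Gibbs updates, so every $Z^i$ has law $P^n(\cdot\mid G')$ under $Q$. On its support, $Q$ has density $1/(p'\prod_ig_i(Z^{i-1}))$ with respect to the original chain. By Jensen's inequality, the probability in Equation~\ref{equation:stay} is at least
\[
p'\,\EE_Q\prod_{i=1}^{k-2}g_i(Z^{i-1})\ge p'\exp\Big(\sum_{i=1}^{k-2}\EE_Q\log g_i(Z^{i-1})\Big).
\]
Moreover, $\EE_Q\log g_i(Z^{i-1})=\EE(g_i(X)\log g_i(X))/p'\ge\log p'$, since $\EE g_i(X)=p'$. This proves Equation~\ref{equation:stay}.

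Put $\mu=t(Z^{k-2}_{S_{k-1}},\xi_0)$. The datasets $Z^{i-1}$ and $Z^i$ agree on $S_i$, so their centers are within $2r_0$ of each other when both lie in $G'$. On the event in Equation~\ref{equation:stay}, it follows that $d(c(Z^0),\mu)\le(2k-3)r_0$.

The point $\mu$ does not depend on $Z^0_{[N]}$, because $D_1,\ldots,D_{k-2}$ have been redrawn and $S_{k-1}$ avoids $D_{k-1}$. By Fubini's theorem, we can fix all the other variables so that $\mu$ is nonrandom and the following holds. There is a set $E\subset\cX^N$ with $P^N(E)\ge(p/4)^{k-1}$ such that each $y\in E$ equals $z_{[N]}$ for some $z\in G'$ with $d(c(z),\mu)\le(2k-3)r_0$.

Let $U$ be the U-statistic on $[N]$ with kernel
\[
g(y)=\PP_\xi\big(d(t(y,\xi),\mu)>(2k-2)r_0\big),\qquad y\in\cX^m.
\]
For $z$ as above, the triangle inequality and $r(z)\le r_0$ give $g(z_S)\le\pi(z,S)$. Hence $U\le2b$ on $E$. Now let $B$ be the set of datasets in Equation~\ref{equation:path}, which is permutation invariant. For $x\in B$, the triangle inequality gives $1-g(x_S)\le\pi(x,S)$. Hence $\PP(U\ge1-2b)\ge P^n(B)/2$ by Equation~\ref{equation:half}. Lemma~\ref{lemma:two-sets} yields
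\[
(p/4)^{k-1}P^n(B)/2\le\Delta\le(p/4)^k,
\]
so $P^n(B)\le p/2$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{theorem:metric}}]
By enlarging $A$, we may assume $b\le1/(4k)$. Apply Lemma~\ref{lemma:path} with $p=4\Delta^{1/k}$. Outside the event in Equation~\ref{equation:path} and the event $\{r(X)<r_0\}$, we have $d(c(X),\mu)\le(2k-1)r(X)$. Therefore
\begin{align}\label{equation:explicit}
\PP\big(d(c(X),\mu)>(2k-1)r(X)\big)\le6\Big(8b+4\,\PP(\Bin(N,\sigma)<m)\Big)^{\kappa(\sigma)/k}.
\end{align}
If $p\ge1$, this bound holds trivially. Choose $\sigma\in(\rho_k,1)$ with $\kappa(\sigma)=k\gamma$. Since $m\le\rho_kN$ and $N\ge\rho n$, Hoeffding's inequality bounds the binomial probability by $\exp(-2\rho n(\sigma-\rho_k)^2)$. This gives Equation~\ref{equation:metric}.
\end{proof}

For Theorem~\ref{theorem:hilbert}, we need a form of the Efron--Stein inequality that survives conditioning on an event of small probability. We obtain it by running several correlated copies of the coordinatewise coupling of \citet{marton1996}. Below, $\KL$ denotes relative entropy, and $\Var_\nu(f)=\int\|f-\int f\,d\nu\|^2d\nu$.

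\begin{lemma}\label{lemma:coupling}
Let $\nu$ be a probability measure on $\cX^n$ with $\KL(\nu\|P^n)<\infty$. Let $\tau\in(0,1)$ and let $L\ge2$ be an integer. Write $B_\tau$ for the law of a subset of $[n]$ that contains each index independently with probability $\tau$. There are random datasets $Z^1,\ldots,Z^L$, each with law $\nu$, and a random set $I\subset[n]$ such that
\begin{itemize}
\item[(i)] $Z^1_I=\cdots=Z^L_I$;
\item[(ii)] for each $\ell$, the law of $(Z^\ell,I)$ has relative entropy at most $\frac{4\tau L}{1-\tau}\KL(\nu\|P^n)$ with respect to $\nu\otimes B_\tau$;
\item[(iii)] $\EE\|f(Z^\ell)-f(Z^{\ell'})\|^2\ge2(1-\tau)\Var_\nu(f)$ for all $\ell\ne\ell'$ and all square-integrable $f$ with values in a separable Hilbert space.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u_j(\cdot\mid z_{<j})$ be the conditional $P$-density of the $j$th coordinate under $\nu$. Let $V_j=(Y_j,U_j,U'_j)$, $j\in[n]$, have independent components, with $Y_j\sim P$ and with $U_j,U_j'$ uniform on $[0,1]$. Define $Z=\Phi(V)$ recursively. If $U_j\le u_j(Y_j\mid Z_{<j})$, set $Z_j=Y_j$. Otherwise, use $U'_j$ to draw $Z_j$ from the density proportional to $(u_j(\cdot\mid Z_{<j})-1)_+$. The conditional density of $Z_j$ is $\min\{u_j,1\}+(u_j-1)_+=u_j$, so $\Phi(V)\sim\nu$.

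Take independent copies $V^0,\ldots,V^L$ of $V$ and an independent set $J\sim B_\tau$. Let $\tilde V^\ell$ equal $V^0$ on $J$ and $V^\ell$ off $J$. Put
\[
Z^\ell=\Phi(\tilde V^\ell),\qquad
I=\Big\{j\in J:\ U_j^0\le\min_{\ell\in[L]}u_j(Y_j^0\mid Z^\ell_{<j})\Big\}.
\]
Then $Z^\ell_j=Y^0_j$ for all $j\in I$, which proves (i).

For (iii), let $f\circ\Phi=\sum_{D\subset[n]}f_D$ be the orthogonal decomposition of a function of independent variables \citep{efronstein1981}. Then
\[
\EE\|f(Z^\ell)-f(Z^{\ell'})\|^2=2\sum_{D\ne\emptyset}(1-\tau^{|D|})\,\EE\|f_D(V)\|^2\ge2(1-\tau)\Var_\nu(f).
\]

For (ii), condition on all variables with index less than $j$. Write $u^\ell=u_j(\cdot\mid Z^\ell_{<j})$ and $v=\min\{1,u^1,\ldots,u^L\}$. Then $Z_j^\ell$ has density $u^\ell$. Given also $Z_j^\ell=y$, the probability that $j\in I$ is $\tau v(y)/u^\ell(y)$. Under $\nu\otimes B_\tau$, the conditional density is the same and this probability is $\tau$. The relative entropy between Bernoulli laws with means $s$ and $\tau$ is at most $(s-\tau)^2/(\tau(1-\tau))$. By the chain rule and convexity, the relative entropy in (ii) is therefore at most
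\begin{align}\label{equation:entropy}
\frac{\tau}{1-\tau}\sum_{j=1}^n\EE\int_{\{u^\ell>0\}}\frac{(u^\ell-v)^2}{u^\ell}\,dP.
\end{align}
The function $h(u)=u\log u-u+1$ satisfies $h(u)\ge(u-1)^2/(2\max\{u,1\})$. If $u^\ell\le1$, the integrand is at most $(1-v)^2\le2h(v)$. If $u^\ell>1$, it is at most
\[
2(u^\ell-1)^2/u^\ell+2(1-v)^2\le4h(u^\ell)+4h(v),
\]
and in this case $v$ equals either $1$ or some $u^i$ with $i\ne\ell$. So the integrand is always at most $4\sum_{i=1}^Lh(u^i)$. Finally, the chain rule gives $\sum_j\EE\int h(u^i)\,dP=\KL(\nu\|P^n)$ for each $i$. Substituting into Equation~\ref{equation:entropy} proves (ii).
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{theorem:hilbert}}]
Fix an integer $k$ with $\rho<1-1/k$, fix $\sigma\in(\rho_k,1)$, and define $\Delta$ as in Lemma~\ref{lemma:path}. Again we may assume $b\le1/(4k)$. Choose $\tau\in(\rho,1)$, an integer $L\ge2$, and $\zeta>0$ such that
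\begin{align}\label{equation:choice}
1+\zeta\le C^2(1-\tau)(1-1/L).
\end{align}
Put $k'=2k-2$, $M=(C+1+2k')/(C-1)>1$, $R=M+k'$, and $\Lambda=4\tau L/(1-\tau)$. The numbers $k,\sigma,\tau,L,\zeta,M,R,\Lambda$ depend only on $(\rho,C)$. Define
\[
a=b+\PP(\Bin(n,\tau)<m),\qquad
p=4\max\Big\{\Delta^{1/k},\ \big(2a^{\zeta/(LR^2)}\big)^{1/\Lambda}\Big\}.
\]
By Hoeffding's inequality, $\min\{2p,1\}$ is bounded by an expression of the form in Equation~\ref{equation:hilbert}. So it suffices to find $\mu$ with $\PP(\|c(X)-\mu\|>Cr(X))\le2p$. We may assume $p<1$, which implies $a<1$.

\emph{Step 1: reduction to bounded centers.}
Take the number $r_0$ and the point given by Lemma~\ref{lemma:path}. If $r_0=0$, that point already works, since $C>1$. Otherwise, translate and rescale so that the point is $0$ and $r_0=1$. Put
\[
\Omega=\{\|c\|\le r+k'\},\qquad\Omega'=\Omega\cap\{r\le M\},\qquad\bar r=\max\{r,1\}.
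\]
Then $P^n(\Omega^c)\le p/2$ and $P^n(\Omega'\cap\{r\le1\})\ge p/2$. Also $\|c\|\le R$ on $\Omega'$. Let $\mathcal N$ be the set of probability measures on $\Omega'$ whose $P^n$-density is at most $4/p$. This set is nonempty.

\emph{Step 2: a variance bound on $\mathcal N$.}
We show that
\begin{align}\label{equation:variance}
\Var_\nu(c)\le C^2\int\bar r^2\,d\nu\quad\text{for all }\nu\in\mathcal N.
\end{align}
Apply Lemma~\ref{lemma:coupling} to $\nu$, noting that $\KL(\nu\|P^n)\le\log(4/p)$. If $|I|\ge m$, draw a uniform $m$-subset $S\subset I$ and an independent $\xi$. Let $E_\ell$ be the event that either $|I|<m$ or $\|t(Z_S^\ell,\xi)-c(Z^\ell)\|>r(Z^\ell)$. If $(Z^\ell,I)$ had law $\nu\otimes B_\tau$, then $E_\ell$ would have probability at most $a$, by Equation~\ref{equation:average}. Part (ii) of the lemma and the data processing inequality therefore give
\[
\PP(E_\ell)\log(1/a)-\log2\le\Lambda\log(4/p).
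\]
By the choice of $p$, it follows that $\PP(E_\ell)\le\zeta/(LR^2)$.

Consider
\[
\Gamma=\min_{y\in\cM}\frac1L\sum_{\ell=1}^L\|c(Z^\ell)-y\|^2=\frac1{2L^2}\sum_{\ell\ne\ell'}\|c(Z^\ell)-c(Z^{\ell'})\|^2.
\]
Taking $y=0$ shows that $\Gamma\le R^2$. By part (i), the point $t(Z^\ell_S,\xi)$ is the same for all $\ell$. If no $E_\ell$ occurs, taking $y$ to be this point shows that $\Gamma\le L^{-1}\sum_\ell r(Z^\ell)^2$. Combining these bounds with part (iii),
\[
(1-1/L)(1-\tau)\Var_\nu(c)\le\EE\,\Gamma\le\int r^2\,d\nu+\zeta\le(1+\zeta)\int\bar r^2\,d\nu.
\]
Equation~\ref{equation:variance} now follows from Equation~\ref{equation:choice}.

\emph{Step 3: choice of $\mu$.}
The densities of the measures in $\mathcal N$ form a weakly compact convex subset of $L^2(P^n)$. On this set, the functional
\[
\Psi(\nu)=\int\big(\|c\|^2-C^2\bar r^2\big)\,d\nu-\Big\|\int c\,d\nu\Big\|^2
\]
is weakly upper semicontinuous, so it has a maximizer $\nu_*$. Put $\mu=\int c\,d\nu_*$ and $F=\|c-\mu\|^2-C^2\bar r^2$. For $\nu\in\mathcal N$, the derivative of $\Psi$ at $\nu_*$ in the direction $\nu-\nu_*$ is $\int F\,d(\nu-\nu_*)$, and it must be nonpositive. Hence, by Equation~\ref{equation:variance},
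\[
\int F\,d\nu\le\int F\,d\nu_*=\Psi(\nu_*)\le0.
\]
The set $B=\Omega'\cap\{F>0\}$ therefore has $P^n(B)<p/4$. Otherwise $\nu=P^n(\cdot\mid B)$ would belong to $\mathcal N$ and violate this inequality.

\emph{Step 4: large radii.}
Since $P^n(\Omega'\cap\{r\le1\})\ge p/2$, some $x\in\Omega'\setminus B$ has $r(x)\le1$. For this $x$ we have $\|c(x)-\mu\|\le C$ and $\|c(x)\|\le1+k'$. Thus $\|\mu\|\le C+1+k'$. On $\Omega\cap\{r>M\}$, it follows that
\[
\|c-\mu\|\le r+C+1+2k'\le Cr.
\]
Consequently, $\|c-\mu\|\le Cr$ outside $\Omega^c\cup B\cup\{r<1\}$. This set has probability at most $p/2+p/4+p\le2p$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{theorem:strong}}]
Functions of $n$ observations are applied to infinite sequences through their first $n$ terms. Given the data, the distances in Equation~\ref{equation:strong-assumption} are independent. By the second Borel--Cantelli lemma, almost every data sequence $x$ satisfies
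\[
\sum_n\PP\Big(d_n\big(T_n(W_n,x,\omega_n),c_n(x)\big)>R+\varepsilon\Big)<\infty\quad\text{for all }\varepsilon>0.
\]
By the first Borel--Cantelli lemma, Equation~\ref{equation:strong-assumption} then holds for any sequence of weights and seeds that is independent of the data and has the same law for each $n$, however dependent its terms are. We apply this to $k$ such sequences.

Give the indices $j\in\mathbb N$ independent colors $\chi_j$, uniform on $[k]$. For $i\in[k]$, construct $W_n^i$ as follows. List $[n]$ with the indices of color $i$ last, in uniformly random order within each of the two groups. Then assign the entries of an independent copy of $W_n$ along this list, with the nonzero entries first. Unconditionally, the list is a uniform permutation, so $W_n^i$ has the law of $W_n$. The fraction of indices not of color $i$ tends to $1-1/k>\rho$, and $\sum_n\PP(K_n>\rho n)<\infty$. Hence, almost surely, $W_n^i$ vanishes on color $i$ for all large $n$.

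Let $Y$ be an independent copy of the data sequence. For $i=0,\ldots,k$, put $Z_j^i=Y_j$ if $\chi_j\le i$ and $Z^i_j=X_j$ otherwise. Thus $Z^0=X$ and $Z^k=Y$. Each $Z^i$ is an i.i.d.\ sequence from $P$, independent of the colors, weights, and seeds. Since $Z^{i-1}$ and $Z^i$ differ only on color $i$, Condition~\ref{condition:estimator} gives, almost surely for all large $n$,
\[
t_n^i:=T_n(W_n^i,Z^i,\omega_n)=T_n(W_n^i,Z^{i-1},\omega_n).
\]
By the first paragraph, each of the $2k-1$ steps of the path
\[
c_n(Z^0),\ t_n^1,\ c_n(Z^1),\ t_n^2,\ \ldots,\ c_n(Z^{k-1}),\ t_n^k
\]
has length with limit superior at most $R$, almost surely. So $\limsup_nd_n(c_n(X),t_n^k)\le(2k-1)R$ a.s. The sequence $(t_n^k)$ is independent of $X$. By Fubini's theorem, almost every realization of it can serve as $(\mu_n)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{theorem:sharp}}]
(a) Let $N\ge2$ and $q$ be integers, and let $P$ be uniform on the words of length $n^{N-1}$ over the alphabet $[q]$. Say that two words \emph{clash} if they have a symbol in common. Call a dataset \emph{regular} if no two of its $n$ observations clash. Let $\mathcal I$ be the finite set of pairs of datasets $(x,y)$ such that, for all $i$ and $j$, the words $x_i$ and $y_j$ are different and clash. The coordinates of our estimator are indexed by $\mathcal I$.

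Put $D=\lceil n/(k-1)\rceil-1\ge1$. Then $\lceil n/D\rceil\ge k$, and $W_n$ has at most $D$ zeros exactly when $K_n>\frac{k-2}{k-1}n$. Let $s_x(w,z)$ be the number of indices $j$ such that $w_j\ne0$ and $z_j\in\{x_1,\ldots,x_n\}$. Define
\[
T(w,z)_{(x,y)}=\phi_w(s_x(w,z))-\phi_w(s_y(w,z)),\qquad
\phi_w(s)=
\begin{cases}
2\lceil s/D\rceil&\text{if $w$ has a zero,}\\
(2\lceil s/D\rceil-1)_+&\text{otherwise.}
\end{cases}
\]
This estimator satisfies Condition~\ref{condition:estimator}.

A regular $z$ cannot contain both a word of $x$ and a word of $y$, so one of the two counts is zero for every $w$. Setting at most $D$ weights to zero lowers the other value of $\lceil s/D\rceil$ by $0$ or $1$. Therefore
\begin{align}\label{equation:unit}
\|T(w,z)-c(z)\|_\infty\le1\quad\text{if $z$ is regular and $w$ has at most $D$ zeros.}
\end{align}
In particular, $r(z)\le1$ for every regular $z$.

Now fill an array indexed by $[n]^N$ with independent uniform symbols. For $\ell\in[N]$, let $X^\ell$ consist of the $n$ slices perpendicular to the $\ell$th axis, each read as a word. Every $X^\ell$ has law $P^n$. With probability at least $1-n^{2N}/q$, all symbols in the array are distinct. On this event, every $X^\ell$ is regular, and $(X^\ell,X^{\ell'})\in\mathcal I$ for $\ell\ne\ell'$ because slices in different directions intersect. At that coordinate, $c(X^\ell)\ge2k-1$ and $c(X^{\ell'})\le-(2k-1)$. So at most one of the $N$ centers is at distance less than $2k-1$ from any given $\mu$. Averaging over $\ell$ gives
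\begin{align}\label{equation:array}
\PP\big(X\text{ is not regular, or }\|c(X)-\mu\|_\infty<2k-1\big)\le1/N+n^{2N}/q.
\end{align}
Choosing first $N$ and then $q$ large proves Equation~\ref{equation:no-coverage}.

(b) Let $P$ be uniform on the standard basis vectors of $\RR^q$, and put $T(w,x)=n^{-1/2}\sum_{j:w_j\ne0}x_j$. If the observations are distinct, then $\|T(W_n,x)-c(x)\|^2=1-K_n/n$, so $r(x)\le\sqrt{1-\rho}$. Put $s=C\sqrt{1-\rho}<1$ and take $N$ independent datasets. With probability at least $1-(Nn)^2/q$, all their observations are distinct, and their centers are then orthonormal. A ball containing $J$ orthonormal vectors has squared radius at least $1-1/J$. So at most $1/(1-s^2)$ of the centers are within $s$ of any given $\mu$. The coverage of $\mu$ is thus at most $1/(N(1-s^2))+(Nn)^2/q$, which can be made less than $\varepsilon$.

(c) For each $n\ge k$, take the construction in (a) with $N=n$ and $q=n^{2n+2}$. Let $P$ be the product of these distributions, and let $T_n$ and $c_n$ use only the corresponding component of each observation. The $n$th dataset fails to be regular with probability at most $n^{-2}$. The Borel--Cantelli lemma and Equation~\ref{equation:unit} then give Equation~\ref{equation:strong-assumption} with $R=1$. By Equation~\ref{equation:array}, $\PP(\|c_n(X)-\mu_n\|_\infty\ge2k-1)\to1$ for every nonrandom sequence $(\mu_n)$. These events therefore occur infinitely often, almost surely.
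\end{proof}

\end{document}
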